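# Tikhonov-type regularization without monotonicity for unconstrained affine equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equilibrium problem for $f(x,y)=\langle Ax-b,y-x\rangle$ on a whole separable real Hilbert space. We assume only that $f$ is weakly upper semicontinuous in $x$, which means that the bounded linear operator $A$ is monotone plus compact. We look for a Lipschitz strongly monotone regularizer and a sequence of parameters, both independent of $b$, that reproduce the monotone theory: the regularized solutions exist and are unique, they are bounded exactly when the original problem is solvable, and they then converge strongly and stably. We prove that such a pair exists if and only if the closures of the ranges of $A$ and $A^*$ have a common complement. If $\ker A=\ker A^*$, the classical quadratic regularizer works, along a suitable sequence, for an open dense set of equivalent inner products. Under an additional range condition the parameters can be taken geometric. For symmetric $A$ we determine when a single regularizer works for all parameters.

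*Keywords:* Equilibrium problem; Tikhonov-type regularization; Nonmonotone operator; Strong convergence

## 1. Introduction

Throughout, $\mathcal H$ is a separable real Hilbert space. Given a closed convex set $C\subset\mathcal H$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem is

$$EP(f,C):\qquad\text{find } x^*\in C\text{ with } f(x^*,y)\ge0\quad\forall y\in C.$$

Its Tikhonov-type regularization is $EP(f+\lambda g,C)$, where $\lambda>0$ and $g$ is strongly monotone. The method goes back to Browder [2] for monotone variational inequalities. Hung and Muu [7] studied it for pseudomonotone bifunctions in finite dimension.

Oliveira, Santos and Silva [11] extended it to Hilbert spaces and to a wide class of bifunctions $g$. For monotone $f$ they showed that the regularized problems are uniquely solvable, and that the solutions for $\lambda_k\to0$ are bounded exactly when $EP(f,C)$ is solvable. Their nonmonotone results, like those of [8], need a coercivity condition.

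Consider now the basic case

$$C=\mathcal H,\qquad f_b(x,y)=\langle Ax-b,y-x\rangle,\qquad g(x,y)=\langle G(x),y-x\rangle,$$

with $A$ bounded and linear. The original problem is $Ax=b$, and the regularized one is

$$Ax+\lambda G(x)=b.\tag{1.1}$$

Here pseudomonotonicity and the coercivity condition of [11] each force $A$ to be monotone, since both fail along any direction $d$ with $\langle Ad,d\rangle<0$.

For $G=I$, equation (1.1) is Lavrentiev's method. Its theory assumes monotonicity [1,6] or, for linear operators, a resolvent estimate [12]. Other regularizers are used in [5], again for monotone problems. Without such assumptions the method can diverge along every sequence of parameters (Example 3.1). Passing to the normal equation avoids this, but it replaces $f$ by another bifunction.

We ask whether the freedom in the choice of $g$ can take the place of the monotonicity of $f$. For the bifunctions $f_b$ we answer this question completely, keeping only the weak upper semicontinuity assumed in [11].

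- The only obstruction is the relative position of the ranges of $A$ and $A^*$ (Theorem 3.2). If one of the two kernels is finite-dimensional, the criterion is $\dim\ker A=\dim\ker A^*$.
- If the kernels coincide or have the same finite dimension, the successful linear regularizers form an open dense set, even among the symmetric ones (Theorem 3.1). This covers every injective compact operator with dense range.

In both statements the parameters run through a sequence that depends on $A$ and $G$, but not on $b$. This restriction cannot be removed in general. Theorems 3.3 and 3.4 give conditions under which geometric or arbitrary sequences can be used. To our knowledge these results are new. Their main tool is a dimension-free lemma on symmetric perturbations of nonsymmetric matrices.

Section 2 contains definitions and two auxiliary lemmas. Section 3 contains the theorems, followed by examples showing the role of the assumptions.

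## 2. Preliminaries

All linear operators are bounded. We write $|T|=(T^*T)^{1/2}$, and $P_X$ for the orthogonal projection onto $X$. A *null sequence* is a sequence of positive numbers tending to $0$. We set

$$\mathcal N=\ker A,\quad \mathcal N_*=\ker A^*,\quad \mathcal R=\overline{\operatorname{ran}A}=\mathcal N_*^\perp,\quad \mathcal R_*=\overline{\operatorname{ran}A^*}=\mathcal N^\perp.$$

**Definition 2.1.** A *regularizer* is a Lipschitz map $G:\mathcal H\to\mathcal H$ such that, for some modulus $\beta>0$,
$$\langle G(x)-G(y),x-y\rangle\ge\beta\|x-y\|^2\quad\forall x,y\in\mathcal H.$$
It is *symmetric* if it is linear and $G=G^*$.

For linear $G$, the bifunction $g$ satisfies hypotheses H1–H4 of [11]. For symmetric $G$, it is the classical regularizing bifunction of the equivalent inner product $\langle G\cdot,\cdot\rangle$.

**Remark 2.1.** By the contraction principle, a Lipschitz strongly monotone map of a Hilbert space is bijective. Its inverse is strongly monotone and $1/\beta$-Lipschitz. Hence, if a family of such maps has a common modulus and depends continuously (or in a Lipschitz way) on a parameter, so does its zero.

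**Definition 2.2.** A regularizer $G$ *regularizes $A$ along* a null sequence $\{\lambda_k\}$ if the following hold.

R1. For all $k$ and $b\in\mathcal H$, the problem $EP(f_b+\lambda_kg,\mathcal H)$ has exactly one solution $x^k(b)$.

R2. For all $b$, the sequence $\{x^k(b)\}$ is bounded if and only if $EP(f_b,\mathcal H)$ is solvable.

R3. If $EP(f_b,\mathcal H)$ is solvable, it has a solution $x(b)$ such that $x^k(b_k)\to x(b)$ strongly whenever $\|b_k-b\|/\lambda_k\to0$.

**Definition 2.3.** A closed subspace $\mathcal Z$ is a *common complement* of $\mathcal R$ and $\mathcal R_*$ if $\mathcal H=\mathcal Z\dotplus\mathcal R=\mathcal Z\dotplus\mathcal R_*$, where $\dotplus$ denotes a direct sum. A linear regularizer $G$ is *transversal* if $\mathcal H=G\mathcal N\dotplus\mathcal R$. Equivalently, $P_{\mathcal N_*}G$ maps $\mathcal N$ bijectively onto $\mathcal N_*$.

The first lemma is a form of the classical abelian ergodic theorem [13, Section VIII.4].

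**Lemma 2.1.** *A linear regularizer $G$ regularizes $A$ along a null sequence $\{\lambda_k\}$ if and only if the inverses*
$$Z_k=(G+\lambda_k^{-1}A)^{-1}$$
*exist and $M=\sup_k\|Z_k\|<\infty$. In that case $G$ is transversal.*

**Proof.** Property R1 says that the $Z_k$ exist, and then
$$x^k(b)=\lambda_k^{-1}Z_kb,\qquad x^k(Az)=z-Z_kGz.\tag{2.1}$$
So R2 and the uniform boundedness principle give $M<\infty$.

Conversely, let $M<\infty$. We have $Z_kGz=z$ for $z\in\mathcal N$. Also $Z_kA=\lambda_k(I-Z_kG)\to0$, so $Z_kv\to0$ for $v\in\mathcal R$. In particular $G\mathcal N\cap\mathcal R=\{0\}$.

Given $z\in\mathcal H$, let $n$ be a weak cluster point of $\{Z_kGz\}$. The identity
$$Gz-GZ_kGz=\lambda_k^{-1}AZ_kGz$$
shows that $An=0$ and $Gz-Gn\in\mathcal R$. Hence $G$ is transversal, $Z_kGz\to n$, and $x^k(Az)\to z-n$.

Since $\|x^k(b_k)-x^k(b)\|\le M\|b_k-b\|/\lambda_k$, property R3 follows. Finally, if $\{x^k(b)\}$ is bounded, its weak cluster points solve $Ax=b$ by (1.1). This gives R2. □

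**Lemma 2.2.** *Let $B,E:X_0\oplus X_1\to Y_0\oplus Y_1$ be linear operators between orthogonal sums, with $BX_i\subset Y_i$ and $\|E\|\le e$. Suppose that*
$$\|Bx\|\ge\gamma\|x\|\ \text{ on }X_1,\qquad \|P_{Y_0}(B+E)x\|\ge m\|x\|\ \text{ on }X_0,$$
*where $0<m\le\gamma$ and $4e^2\le m\gamma$. Then $\|(B+E)x\|\ge m\|x\|/10$ for all $x$.*

**Proof.** Note that $e\le\gamma/2$. Write $x=x_0+x_1$ and $r=\|(B+E)x\|$. Projecting onto $Y_1$ gives $\|x_1\|\le2(r+e\|x_0\|)/\gamma$. Projecting onto $Y_0$ then gives
$$m\|x_0\|\le r+e\|x_1\|\le2r+\tfrac m2\|x_0\|.$$
Thus $\|x_0\|\le4r/m$ and $\|x_1\|\le6r/m$. □

## 3. A Tikhonov-type regularization without monotonicity

We use two assumptions. The second is needed only in Section 3.1.

A1. $A$ is the sum of a monotone linear operator and a compact linear operator.

A2. $\operatorname{ran}|A|^\nu=\operatorname{ran}|A^*|^\nu$ for some $\nu\in(0,1]$.

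Assumption A1 is equivalent to hypothesis H1 of [11] for $f_b$, namely the sequential weak upper semicontinuity of $f_b(\cdot,y)$. Indeed, under A1 the form $\langle Ax,x\rangle$ is the sum of a continuous convex function and a sequentially weakly continuous one. If A1 fails, the negative part of $A+A^*$ is not compact, so $\sup_n\langle Ax_n,x_n\rangle<0$ for some orthonormal sequence $\{x_n\}$.

We begin with the perturbation lemma. Without the symmetry requirement it would follow at once from the polar decomposition. It is essential that the constant depends neither on the dimension nor on $\|B\|$.

**Lemma 3.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $K,K'\subset\mathcal H$ be subspaces of the same finite dimension, with orthogonal projections $P,P'$, and put $W=P+P'$. For every linear $B:K\to K'$ and every $\delta>0$ there is a symmetric operator $S$ with $\|S\|\le\delta$ and*
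$$\|Bx+P'WSWx\|\ge c\delta\|x\|\quad\forall x\in K.$$

**Proof.** By rescaling $B$, it suffices to treat one absolute value of $\delta$. Let $\mathcal L=K+K'$. Operators on $\mathcal L$ are extended by zero to $\mathcal L^\perp$.

*Step 1: separating the approximate kernel from the approximate cokernel.* In $\mathcal L\times\mathcal L$ put $J(u,v)=(-v,u)$ and
$$\Gamma=\{(x,v):x\in K,\ P'v=Bx\},\qquad\Gamma'=\{(y,w):y\in K',\ Pw=B^*y\}.$$
Both subspaces have dimension $\dim\mathcal L$, and $J\Gamma'\perp\Gamma$. Hence $J\Gamma'=\Gamma^\perp$ and $J\Gamma=\Gamma'^\perp$. It follows that the symmetric operator $T=P_\Gamma+P_{\Gamma'}-I$ anticommutes with $J$. Its positive spectral subspace $\Lambda_0$ is therefore orthogonal to $J\Lambda_0$.

Enlarge $\Lambda_0$ to a maximal subspace $\Lambda$ with $\Lambda\perp J\Lambda$. Any vector orthogonal to $\Lambda+J\Lambda$ could be added to it, so $J\Lambda=\Lambda^\perp$. Since $I-T\ge I$ on the invariant subspace $\Lambda_0^\perp$, every $z$ satisfies
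$$\operatorname{dist}(z,\Lambda)\le\|(I-T)z\|\le\operatorname{dist}(z,\Gamma)+\operatorname{dist}(z,\Gamma').\tag{3.1}$$

Let $D$ be the projection of $\Lambda$ onto the first factor. Because $J\Lambda=\Lambda^\perp$, the space $\Lambda$ is the sum of $\{0\}\times(\mathcal L\ominus D)$ and the graph of a symmetric operator on $D$. So $\Lambda$ is spanned by vectors $(\cos\theta_j\,u_j,\sin\theta_j\,u_j)$, where $\{u_j\}$ is an orthonormal basis of $\mathcal L$.

Choose signs $s_j=\pm1$ with $|\sin\theta_j+s_j\cos\theta_j|\ge1$, and define $S_1u_j=s_ju_j$. Then
$$\operatorname{dist}\big((x,-S_1x),\Lambda\big)\ge\|x\|\quad\forall x\in\mathcal L.$$

Put $B_1=B+P'S_1|_K$. For $x\in K$ and $y\in K'$ we have $(x,B_1x-S_1x)\in\Gamma$ and $(y,B_1^*y-S_1y)\in\Gamma'$. Applying (3.1) to $z=(x,-S_1x)$ gives
$$\|x\|\le\|B_1x\|+\|B_1^*y\|+2\|x-y\|.\tag{3.2}$$

*Step 2: raising the small singular values.* Write $B_1=V|B_1|$, with $V$ an isometry of $K$ onto $K'$. Let $K_0$ be the spectral subspace of $|B_1|$ for $[0,1/4]$, and let $K_0'=VK_0$. By (3.2),
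$$\max\{\|x\|,\|y\|\}\le6\|x-y\|\quad\forall x\in K_0,\ y\in K_0'.$$
Thus $\mathcal H=K_0\dotplus K_0'\dotplus(K_0+K_0')^\perp$, and the associated projections $Q,Q'$ onto $K_0,K_0'$ have norm at most $6$. The operator
$$S_2=Q'^*VQ+Q^*V^*Q'$$
is symmetric, has norm at most $72$, and satisfies $P_{K_0'}S_2x=Vx$ for $x\in K_0$.

Let $t=10^{-5}$. On $K_0$ we have $P_{K_0'}(B_1+tS_2)=V(|B_1|+t)$. So Lemma 2.2 applies to $B_1$ and $tP'S_2|_K$, with $\gamma=1/4$, $m=t$ and $e=72t$. For $S_0=S_1+tS_2$ we obtain $\|S_0\|\le2$ and
$$\|Bx+P'S_0x\|\ge10^{-6}\|x\|\quad\forall x\in K.\tag{3.3}$$

*Step 3: factoring through $W$.* Let $\eta=10^{-7}$, and let $\Pi$ be the spectral projection of $W$ for $(\eta^2,\infty)$. Since $P\le W$ and $P'\le W$, both $(I-\Pi)P$ and $(I-\Pi)P'$ have norm at most $\eta$. Replacing $S_0$ by $\Pi S_0\Pi$ therefore lowers the constant in (3.3) by at most $4\eta$. Finally, $\Pi S_0\Pi=WSW$ for a symmetric $S$ with $\|S\|\le2\eta^{-4}$. □

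Next we apply Lemma 3.1 at infinitely many parameters simultaneously. Assume A1. Fix a linear regularizer $G_0$ with modulus $\beta$, fix $\gamma\in(0,\beta)$, and put
$$B_\lambda=G_0+\lambda^{-1}A.$$
This operator is strongly monotone plus compact, so it is Fredholm of index zero. Let $K_\lambda,K'_\lambda$ be the spectral subspaces of $|B_\lambda|,|B_\lambda^*|$ for $[0,\gamma]$, with orthogonal projections $P_\lambda,P_\lambda'$.

Both subspaces are finite-dimensional, since $\liminf\langle B_\lambda x_n,x_n\rangle\ge\beta$ along every orthonormal sequence. The polar decomposition and the vanishing index show that their dimensions agree. Moreover, $B_\lambda$ maps $K_\lambda$ into $K'_\lambda$ and $K_\lambda^\perp$ into $K_\lambda'^\perp$. Define
$$\omega(\lambda,\mu)=\sup\{|\langle x,y\rangle|:\ x\in K_\lambda\cup K_\lambda',\ y\in K_\mu\cup K_\mu',\ \|x\|,\|y\|\le1\}.$$

**Lemma 3.2.** *In this setting, suppose that a null sequence satisfies*
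$$\sum_{j\ne k}\omega(\lambda_j,\lambda_k)\le c/8\quad\forall k.\tag{3.4}$$
*Let $0<\delta\le c\gamma/200$ and $W_k=P_{\lambda_k}+P'_{\lambda_k}$. There are symmetric operators $S_k$ with $\|S_k\|\le\delta$ such that $E=\sum_kW_kS_kW_k$ has norm at most $5\delta$, and $G=G_0+E$ regularizes $A$ along $\{\lambda_k\}$ with $M\le20/(c\delta)$.*

**Proof.** Take $S_k$ from Lemma 3.1, applied to $B_{\lambda_k}:K_{\lambda_k}\to K'_{\lambda_k}$. The symmetric matrix $(\|W_jW_k\|)$ has row sums at most $5$. By the Schur test, the map $\mathcal W:(x_k)\mapsto\sum W_kx_k$ from $\ell^2(\mathcal H)$ to $\mathcal H$ has norm at most $\sqrt5$. Hence the series $E=\mathcal W\operatorname{diag}(S_k)\mathcal W^*$ converges strongly, and $\|E\|\le5\delta<\beta$. In particular $G$ is a regularizer.

For $x\in K_{\lambda_k}$, condition (3.4) gives
$$\sum_{j\ne k}\|W_jS_jW_jx\|\le4\delta\sum_{j\ne k}\omega(\lambda_j,\lambda_k)\|x\|\le\tfrac12c\delta\|x\|.$$
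Therefore $\|P'_{\lambda_k}(B_{\lambda_k}+E)x\|\ge c\delta\|x\|/2$ on $K_{\lambda_k}$.

By Lemma 2.2 with $m=c\delta/2$ and $e=5\delta$, the operator $G+\lambda_k^{-1}A$ is bounded below by $c\delta/20$. It is Fredholm of index zero, so it is invertible. Lemma 2.1 completes the proof. □

We can now prove the two main results.

**Theorem 3.1.** *Assume A1 and fix a null sequence. Let $\mathcal G$ be either the set of all linear regularizers or the set of symmetric ones, with the norm topology. Let $\mathcal U$ consist of those $G\in\mathcal G$ that regularize $A$ along some subsequence. Then:*

(i) *$\mathcal U$ is open in $\mathcal G$, and it is a dense subset of the set of transversal elements of $\mathcal G$.*

(ii) *If $\mathcal N=\mathcal N_*$, or if $\dim\mathcal N=\dim\mathcal N_*<\infty$, then $\mathcal U$ is dense in $\mathcal G$.*

**Proof.** (i) By Lemma 2.1, the elements of $\mathcal U$ are transversal. A perturbation of $G$ of norm at most $1/(2M)$ replaces $M$ by at most $2M$, so $\mathcal U$ is open.

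Let $G_0\in\mathcal G$ be transversal. Choose $d>0$ such that $P_{\mathcal N_*}G_0|_{\mathcal N}$ and its adjoint are bounded below by $d$, and take $0<\gamma<\min\{\beta,d\}$. We claim that
$$P_\lambda\to0\quad\text{and}\quad P'_\lambda\to0\quad\text{strongly as }\lambda\to0.\tag{3.5}$$

Let $\tau$ be the supremum of $\|x\|$ over all weak limits $x$ of sequences $x_n\in K_{t_n}$ with $\|x_n\|\le1$ and $t_n\to0$. Define $\tau'$ in the same way from the spaces $K'_\lambda$.

For such a sequence, $B_{t_n}x_n$ lies in $K'_{t_n}$ and has norm at most $\gamma$. A subsequence thus converges weakly to some $w$ with $\|w\|\le\gamma\tau'$. Since $Ax_n=t_n(B_{t_n}x_n-G_0x_n)\to0$, we have $x\in\mathcal N$. Since $P_{\mathcal N_*}A=0$, we have $P_{\mathcal N_*}G_0x=P_{\mathcal N_*}w$. Hence $d\tau\le\gamma\tau'$.

The same argument for the adjoints gives $d\tau'\le\gamma\tau$, so $\tau=\tau'=0$. Consequently $P_\lambda u\rightharpoonup0$ for each $u$, and $\|P_\lambda u\|^2=\langle P_\lambda u,u\rangle\to0$. The same holds for $P'_\lambda$, which proves (3.5).

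The projections have finite rank, so (3.5) gives $\omega(\lambda,\mu)\to0$ as $\mu\to0$, for each fixed $\lambda$. We can therefore extract a subsequence $\{\lambda_k\}_{k\ge1}$ with $\omega(\lambda_j,\lambda_k)\le2^{-j-k}c/8$ for $j\ne k$. Lemma 3.2 now provides arbitrarily small symmetric $E$ with $G_0+E\in\mathcal U$.

(ii) If $\mathcal N=\mathcal N_*$, then $P_{\mathcal N}G_0|_{\mathcal N}$ is strongly monotone, so every $G_0\in\mathcal G$ is transversal. In the other case, apply Lemma 3.1 to $P_{\mathcal N_*}G_0:\mathcal N\to\mathcal N_*$. It gives an arbitrarily small symmetric perturbation that makes $G_0$ transversal. □

**Theorem 3.2.** *Under A1, the following statements are equivalent:*

(i) *Some regularizer, linear or not, regularizes $A$ along some null sequence.*

(ii) *$\mathcal R$ and $\mathcal R_*$ have a common complement.*

(iii) *Some symmetric regularizer regularizes $A$ along some null sequence.*

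**Proof.** Clearly (iii) implies (i).

Assume (ii). Let $\mathcal Z$ be a common complement, and let $\Pi$ be the projection onto $\mathcal Z$ along $\mathcal R_*$. The operator
$$G_0=\Pi\Pi^*+(I-\Pi)(I-\Pi)^*$$
is a symmetric regularizer with modulus $1/2$. Since $\Pi^*$ is a projection onto $\mathcal N$, we have $G_0\mathcal N=\Pi\mathcal N=\mathcal Z$. So $G_0$ is transversal, and Theorem 3.1 gives (iii).

Assume (i). We first show that the map
$$\Phi:\mathcal R\to\mathcal R_*,\qquad\Phi(v)=P_{\mathcal R_*}G^{-1}(v),$$
is bijective. Let $z\in\mathcal R_*$ and $b=Az$. By (1.1), $G(x^k(b))\in\mathcal R$. Hence $G(x(b))\in\mathcal R$, and $\Phi$ maps this point to $z$.

Conversely, suppose that $\Phi(v)=z$, and put $x=G^{-1}(v)$, so that $Ax=b$. Choose $w_k$ with $Aw_k\to v$, repeating terms so that $\lambda_kw_k\to0$. Then $x-\lambda_kw_k=x^k(b_k)$, where
$$b_k=b+\lambda_k\big(G(x-\lambda_kw_k)-Aw_k\big)=b+o(\lambda_k).$$
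By R3, $x=x(b)$. So $v$ is determined by $z$, and $\Phi$ is bijective.

Next we compare dimensions. Let $\beta'$ and $L'$ be a modulus and a Lipschitz constant of $G^{-1}$, and put $\varepsilon=\beta'/(2L')$. Let $T=P_{\mathcal R_*}|_{\mathcal R}:\mathcal R\to\mathcal R_*$. Decompose
$$\mathcal R=Y_0\oplus Y_1,\qquad\mathcal R_*=X_0\oplus X_1,$$
where $Y_1$ and $X_1$ are the spectral subspaces of $T^*T$ and $TT^*$ for $(1-\varepsilon^2,1]$. Then $TY_0\subset X_0$, the map $T:Y_1\to X_1$ is bijective, and $\|v-Tv\|\le\varepsilon\|v\|$ on $Y_1$.

For $v_0\in Y_0$, the map
$$v_1\mapsto T^*P_{X_1}G^{-1}(v_0+v_1)$$
is Lipschitz on $Y_1$ and strongly monotone with modulus $\beta'-\varepsilon L'=\beta'/2$. Its unique zero $h(v_0)$ is Lipschitz in $v_0$. Also, $\Phi(v_0+v_1)\in X_0$ exactly when $v_1=h(v_0)$. Hence $v_0\mapsto\Phi(v_0+h(v_0))$ is a Lipschitz bijection of $Y_0$ onto $X_0$.

Lipschitz maps do not raise Hausdorff dimension, and there is no continuous injection $\mathbb R^{n+1}\to\mathbb R^n$. By separability, $\dim Y_0=\dim X_0$. Let $U$ be a linear isometry of $Y_0$ onto $X_0$.

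We now construct a complement, following Lauzon and Treil [9]. Since $\|T|_{Y_0}\|<1$, the sum $\mathcal H_0=Y_0+X_0$ is direct and closed. It is orthogonal to $X_1$ and to $Y_1$. The space $\{v+Uv:v\in Y_0\}$ complements both $Y_0$ and $X_0$ in $\mathcal H_0$. The space $\mathcal H_0^\perp\ominus X_1$ complements both $X_1$ and $Y_1$ in $\mathcal H_0^\perp$, because $T:Y_1\to X_1$ is bijective. The sum of these two spaces is a common complement of $\mathcal R$ and $\mathcal R_*$. □

### 3.1. Geometric parameters

The sequence produced by Theorem 3.1 may be sparse. Under A2, which holds for instance when $A$ is normal, it can be taken geometric. This yields error estimates for all small noise levels.

**Theorem 3.3.** *Assume A1 and A2. There is $q\in(0,1)$ such that, for every $\varepsilon>0$, some symmetric regularizer $G$ with $\|G-I\|\le\varepsilon$ regularizes $A$ along $\lambda_k=q^k$. Moreover, for each $p\in(0,\nu)$ there is $\kappa>0$ such that*
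$$\|x^k(b)-\hat x\|\le\kappa\big(\lambda_k^p\|w\|+\eta/\lambda_k\big)\quad\forall k,\tag{3.6}$$
*whenever $\hat x=|A|^pw$ and $\|b-A\hat x\|\le\eta$.*

**Proof.** Take $G_0=I$ and $\gamma=1/2$. The letter $\kappa$ denotes constants independent of the parameters $\lambda,\mu,\lambda_j,\lambda_k$. Douglas's lemma [3] states that $\operatorname{ran}T_1\subset\operatorname{ran}T_2$ implies $T_1=T_2D$ for some bounded $D$. Thus
$$|A|^\nu=|A^*|^\nu D_1,\qquad|A^*|^\nu=|A|^\nu D_2.\tag{3.7}$$

We claim that every unit vector $x\in K_\lambda\cup K_\lambda'$ satisfies
$$\||A|^\nu x\|\le\kappa\lambda^\nu,\qquad x=|A|^\nu v\ \text{ for some $v$ with }\|v\|\le\kappa\lambda^{-\nu}.\tag{3.8}$$
By (3.7) the roles of $A$ and $A^*$ can be exchanged, so we may take $x\in K_\lambda$.

We have $\|Az\|\le2\lambda\|z\|$ on $K_\lambda$ and $\|A^*z'\|\le2\lambda\|z'\|$ on $K'_\lambda$. For such $z,z'$ and $0\le s\le1$, the interpolation inequality gives
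$$\||A|^sz\|\le(2\lambda)^s\|z\|,\qquad\||A^*|^sz'\|\le(2\lambda)^s\|z'\|.\tag{3.9}$$
This proves the first half of (3.8).

For the second half, write $x=(I-B_\lambda^*B_\lambda)z$ with $z\in K_\lambda$ and $\|z\|\le4/3$. Put $z'=B_\lambda z\in K'_\lambda$. With the polar decomposition $A=U|A|$,
$$-\lambda x=Az+A^*z'=|A^*|^\nu U|A|^{1-\nu}z+|A|^\nu U^*|A^*|^{1-\nu}z'.$$
Now (3.7) and (3.9) complete the proof of (3.8).

From (3.8) we get $\omega(\lambda,\mu)\le\kappa(\mu/\lambda)^\nu$ for $\mu<\lambda$. So (3.4) holds for $\lambda_k=q^k$ when $q$ is small. Lemma 3.2, with $5\delta\le\varepsilon$, gives $G=I+\sum_jW_jS_jW_j$.

To prove (3.6), we use the following fact about a positive semidefinite $T$. It is obtained by splitting the spectrum of $T$ at $\lambda$:
$$\|X\|\le\kappa,\quad\|XT^s\|\le\kappa\lambda^s\quad\Longrightarrow\quad\|XT^r\|\le2\kappa\lambda^r\quad(0<r\le s).\tag{3.10}$$
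We have $\|Z_k|A^*|\|=\|Z_kA\|=\lambda_k\|I-Z_kG\|\le\kappa\lambda_k$. By (3.10) and (3.7), $\|Z_k|A|^\nu\|\le\kappa\lambda_k^\nu$. Using (3.8) and (3.10) again, we obtain
$$\|Z_k|A|^p\|\le\kappa\lambda_k^p,\qquad\|W_j|A|^p\|\le\kappa\lambda_j^p,\qquad\|Z_kW_j\|\le\kappa\min\{1,(\lambda_k/\lambda_j)^\nu\}.$$
Therefore
$$\|Z_kG\hat x\|\le\kappa\|w\|\Big(\lambda_k^p+\sum_{j\ge k}\lambda_j^p+\lambda_k^\nu\sum_{j<k}\lambda_j^{p-\nu}\Big)\le\kappa\lambda_k^p\|w\|.$$
By (2.1), $x^k(b)-\hat x=\lambda_k^{-1}Z_k(b-A\hat x)-Z_kG\hat x$, and (3.6) follows. □

For $\|w\|\le1$, choosing $\lambda_k$ comparable to $\eta^{1/(p+1)}$ gives the error $O(\eta^{p/(p+1)})$. When $A$ is compact of infinite rank, no method has a better worst-case order on this set of solutions [4, Section 3.2].

### 3.2. Arbitrary parameters

Let $A$ be symmetric and satisfy A1. Its negative spectrum consists of eigenvalues $-\mu_1\le-\mu_2\le\cdots$, listed with multiplicity. If the list is finite, we continue it with zeros.

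The next theorem decides when one regularizer works for all parameters. The construction in its proof is a real counterpart of the classical imaginary shift $A+i\lambda$ of a self-adjoint operator.

**Theorem 3.4.** *If $A$ is symmetric and satisfies A1, the following statements are equivalent:*

(i) *For some regularizer $G$, linear or not, $A+\lambda G$ is injective for every $\lambda>0$.*

(ii) *There is $\rho\ge1$ such that $\mu_{2j-1}\le\rho\mu_{2j}$ for all $j$.*

(iii) *Some linear regularizer regularizes $A$ along every null sequence.*

**Proof.** Clearly (iii) implies (i).

Assume (ii). Group orthonormal eigenvectors for the negative eigenvalues into consecutive pairs, and put $s=\sqrt{2\rho}$. On the plane spanned by each pair, let
$$G=\begin{pmatrix}1&s\\-s&1\end{pmatrix}.$$
On the orthogonal complement of these planes, where $A$ is monotone, let $G=I$.

On the $j$th plane, with $a=\mu_{2j-1}$ and $a'=\mu_{2j}$,
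$$\det(A+\lambda G)=(\lambda-a)(\lambda-a')+2\rho\lambda^2\ge\lambda^2+\frac{a^2}{2\rho}\ge\frac{(\lambda+a)^2}{1+2\rho}.$$
This block has norm at most $(1+s)(\lambda+a)$, so its inverse has norm at most $(1+s)(1+2\rho)/\lambda$. Lemma 2.1 gives (iii).

It remains to show that (i) implies (ii). Let $G$ be any regularizer, with modulus $\beta$ and Lipschitz constant $L$. Put
$$I_0=\Big(\frac{2\mu_1}\beta,\infty\Big),\qquad I_l=\Big\{\lambda:\frac{2\mu_{l+1}}\beta<\lambda<\frac{\beta\mu_l}{2L^2}\Big\}\quad(l\ge1).$$

*Claim. If $m<n$, $t_m\in I_m$, $t_n\in I_n$, and $F_\lambda=A+\lambda G$ is injective for all $\lambda\in[t_n,t_m]$, then $n-m$ is even.*

Let $X_l$ be the span of the first $l$ eigenvectors. For $\lambda\ge t_n$ and $u\in X_n$, the map $v\mapsto P_{X_n^\perp}F_\lambda(u+v)$ is strongly monotone on $X_n^\perp$ with modulus $\lambda\beta/2$. Its zero $v_\lambda(u)$ is continuous in $(\lambda,u)$. Define
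$$\psi_\lambda(u)=F_\lambda(u+v_\lambda(u))-F_\lambda(v_\lambda(0))\in X_n.$$
By injectivity, $\psi_\lambda(u)\ne0$ for $u\ne0$. So the Brouwer degree of $\psi_\lambda$ on the unit ball of $X_n$ is constant for $\lambda\in[t_n,t_m]$.

Let $l\in\{m,n\}$, $\lambda=t_l$ and $u\neq0$. Put $\sigma=I-2P_{X_l}$, $h=u+v_\lambda(u)-v_\lambda(0)$ and $r=\|P_{X_l}h\|$. Then
$$\begin{aligned}\langle\psi_\lambda(u),\sigma u\rangle=\langle\psi_\lambda(u),\sigma h\rangle&\ge\mu_lr^2-\mu_{l+1}\|h\|^2+\lambda\beta\|h\|^2-2\lambda L\|h\|r\\&\ge\Big(\mu_l-\frac{2\lambda L^2}\beta\Big)r^2+\Big(\frac{\lambda\beta}2-\mu_{l+1}\Big)\|h\|^2>0,\end{aligned}$$
where the terms containing $r$ are absent if $l=0$. Hence the degree equals $\det(\sigma|_{X_n})=(-1)^l$. This proves the claim.

Under (i), the claim with $m=0$ shows that $I_n$ is empty for every odd $n$. This is (ii) with $\rho=4L^2/\beta^2$. □

**Remark 3.1.** If $\mu_1>0$, the regularizer in (iii) cannot be symmetric, because $G^{-1/2}AG^{-1/2}$ would have a negative eigenvalue. So the nonsymmetric regularizers allowed in [7,11] enlarge the scope of the method.

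Condition (ii) holds for $\mu_j=1/j$ and fails for $\mu_j=1/j!$. In the latter case $I_l\ne\emptyset$ for all large $l$, whatever $G$ is. By the claim, every regularizer then loses uniqueness at arbitrarily small parameters. Thus Theorems 3.1 and 3.2 cannot be extended to all small $\lambda$.

**Example 3.1.** Let $A=V^m$ on $L^2(0,1)$, where $(Vx)(t)=\int_0^tx(s)\,ds$ and $m\ge3$. Let $b=A\mathbf 1$. For $G=I$, the solution of (1.1) is
$$x(t)=1-\frac1m\sum_{\zeta^m=-1/\lambda}e^{\zeta t}.$$
The dominant roots $\lambda^{-1/m}e^{\pm i\pi/m}$ have positive real part, so $\|x\|\to\infty$ as $\lambda\to0$. The problem is solvable, yet every regularized sequence is unbounded.

On the other hand, $A$ is compact, and the ranges of $A$ and $A^*$ lie between the Sobolev spaces $H_0^m$ and $H^m$. For $m\nu<1/2$, interpolating either of these spaces with $L^2$ at order $\nu$ gives $H^{m\nu}$ [10, Chapter 1]. Hence A2 holds. By Theorem 3.3, an arbitrarily small change of the inner product gives R1–R3 along a geometric sequence.

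**Example 3.2.** Assumption A2 cannot be omitted from Theorem 3.3. On $\ell^2$ let $Ae_j=2^{-j}e_{\pi(j)}$, where $\pi$ is the cyclic forward shift on each block $\{n^2,\dots,n^2+2n\}$. This operator is compact and injective, has dense range, and satisfies $\|A^*x\|\le2\|Ax\|$.

Suppose that a linear $G$ regularizes $A$ along a sequence with $\inf_k\lambda_{k+1}/\lambda_k>0$. For each $i\ge1$ and large $n$, choose a term $\lambda_{n,i}$ comparable to $2^{-n^2-i\sqrt n}$. Let $u_n=e_{n^2}$, and let $z_{n,i}$ solve $A(u_n-z)=\lambda_{n,i}Gz$. These vectors are uniformly bounded by Lemma 2.1.

We have $|\langle x,u_n\rangle|\le2^{n^2}\|Ax\|$ and $\|A^*u_n\|=2^{-n^2-2n}$. As $n\to\infty$, it follows that $\langle z_{n,i},u_n\rangle\to1$ and $\|A^*z_{n,l}\|=O(\lambda_{n,l})$. Hence, for $i<l$,
$$\langle Gz_{n,i},z_{n,l}\rangle=\lambda_{n,i}^{-1}\langle u_n-z_{n,i},A^*z_{n,l}\rangle\to0.$$

In a Hilbert space ultrapower we obtain a bounded sequence $\{z_i\}$ and a vector $u$ with $\langle z_i,u\rangle=1$ and $\langle Gz_i,z_l\rangle=0$ for $i<l$. A weak cluster point $z$ satisfies $\langle z,u\rangle=1$ and $\langle Gz,z\rangle=0$. This contradicts strong monotonicity.

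**Remark 3.2.** Assumption A1 cannot be omitted from Theorem 3.2. On $\ell^2(\mathbb Z)$ let $Ae_j=\min\{1,2^j\}e_{j+1}$. This operator is injective with dense range, and it is a compact perturbation of the direct sum of $0$ and a unilateral shift. For any linear regularizer $G$, taking a Schur complement shows that $A+\lambda G$ has index $-1$ for small $\lambda$.

General constraint sets cannot be allowed either. Suppose that $\langle Ad,d\rangle<0$ and $C=\mathbb R_+d$. For any regularizer and small $\lambda$, the function $t\mapsto\langle tAd+\lambda G(td)-b,d\rangle$ is decreasing. The regularized problem then has no solution if $\langle b,d\rangle>\lambda\langle G(0),d\rangle$.

**Remark 3.3.** The results transfer to some nonlinear problems. Let $A$ be as in Theorem 3.1(ii), let $r$ be Lipschitz and strongly monotone, and let $f(x,y)=\langle Ar(x)-b,y-x\rangle$. Choose $G\in\mathcal U$ so close to $I$ that $G\circ r$ is a regularizer. The regularized solutions for $G\circ r$ are $r^{-1}(x^k(b))$, so R1–R3 hold for these Hammerstein problems of the first kind.

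## 4. Conclusion

For unconstrained affine equilibrium problems with a weakly upper semicontinuous bifunction, we determined exactly when some Lipschitz strongly monotone regularizer reproduces the monotone theory along a sequence of parameters. The criterion involves only the closures of the ranges of $A$ and $A^*$. We also obtained geometric parameters and error estimates under a range condition, and an exact criterion for arbitrary parameters when $A$ is symmetric.

Our construction uses singular subspaces of the regularized operators, and we claim no computational advantage over the normal equation. We leave open the characterization of the nonsymmetric operators that can be regularized along every null sequence.
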